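\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tdat}{$t$-Datalog$^\exists$\xspace}
\newcommand{\fes}{\textsf{fes}\xspace}
\newcommand{\fus}{\textsf{fus}\xspace}
\newcommand{\bts}{\textsf{bts}\xspace}
\newcommand{\Ent}{\textsc{Entailment}\xspace}
\newcommand{\Pos}{\textsc{Positivity}\xspace}
\newcommand{\crisp}{\mathit{crisp}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\gen}{\langle\Delta\rangle}
\newcommand{\p}[1]{\mathit{#1}}

\title{Decidability Dichotomies for Fuzzy Datalog$^\exists$\\ over Arbitrary t-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

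\begin{document}
\maketitle

\begin{abstract}
Existential rules can be applied to uncertain data by evaluating their bodies with $t$-norms. We ask when the decidability of classical fact entailment survives this step. Fix finitely many $t$-norms, finitely many input degrees and a threshold, and let existential quantifiers be witnessed (for left-continuous $t$-norms this gives the usual entailments). We show that decidability survives for every class of rules that is closed under splitting predicates into copies. For the three abstract classes behind the Datalog$^\pm$ family it can fail, and we characterise exactly when it does. For rule sets with finite classical universal models, every single $t$-norm gives decidable entailment, even though a finite fuzzy universal model need not exist. Several continuous $t$-norms do so, for all degrees and thresholds, if and only if they have the same idempotent elements. Thus the product can be mixed with the {\L}ukasiewicz $t$-norm, but neither can be mixed with the minimum. For first-order rewritable rule sets, and for those with universal models of finite treewidth, the minimum is the only $t$-norm that preserves decidability for all degrees and thresholds. If the $t$-norms can be evaluated effectively, the degrees and the threshold may be rational numbers in the input.
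\end{abstract}

\section{Introduction}\label{sec:intro}

Classifiers, link predictors and extraction tools attach a score to each fact they report. Neuro-symbolic systems have to combine such facts with curated knowledge, and rules are a natural way to do so. One approach reads the scores as truth degrees and replaces conjunction with a $t$-norm. It has been developed for logic programs~\cite{medina}, for description logics~\cite{limits,hajek,straccia}, and for existential rules under {\L}ukasiewicz semantics~\cite{mv}. Lanzinger, Sferrazza, Wa{\l}\k{e}ga and Gottlob~\cite{source} introduced the general language \tdat, in which each existential rule chooses its own $t$-norm. Their aim was to carry the classical theory over to uncertain data. They showed that a finite fuzzy chase yields a universal model, treated weakly acyclic programs, and left open how to reason when the chase is infinite.

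The classical theory is organised around three reasons for decidability~\cite{baget}. A rule set may have finite universal models (\fes), it may allow queries to be rewritten into first-order queries (\fus), or it may have universal models of finite treewidth (\bts). Most concrete languages of the Datalog$^\pm$ family are syntactic conditions that ensure one of these properties. So the basic question about \tdat is which of these reasons remain valid with truth degrees. The limits of decidability have been mapped for fuzzy description logics~\cite{limits}, but those proofs use connectives that \tdat lacks.

To see the difficulty, consider the following rules about classes $x$ in a taxonomy with root $w$, where $\odot$ is the product:
\begin{align}
\p{Class}(x,w) &\to \exists z\, \p{Parent}(x,w,z), \tag{$r_1$}\label{r1}\\
\p{Parent}(x,w,z) &\to \p{Class}(z,w), \tag{$r_2$}\label{r2}\\
\p{Class}(x,w)\odot \p{Class}(x,w) &\to \p{Parent}(x,w,w). \tag{$r_3$}\label{r3}
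\end{align}
Every class has a parent, and with less confidence the root is one. Classically, Rule~\eqref{r1} follows from Rule~\eqref{r3}, so the program is equivalent to plain Datalog. Now give $\p{Class}(\p{shark},\p{entity})$ the degree $0.8$. The root becomes a parent with degree only $0.64$, so Rule~\eqref{r1} creates an infinite chain of ancestors of degree $0.8$. Every finite model has a cycle of degree at least $0.8$, and hence no finite model is universal. We will show that entailment remains decidable whatever Datalog rules with the product or the {\L}ukasiewicz $t$-norm are added to this program. Adding Datalog rules with the minimum can make it undecidable.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
$t$-norms available & refinement-closed & \fes & \fus, \bts\\
\midrule
the minimum alone & yes & yes & yes\\
any other single $t$-norm & yes & yes & no\\
several, continuous, same idempotents & yes & yes & no\\
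several, continuous, different idempotents & yes & no & no\\
\bottomrule
\end{tabular}
\caption{Does decidability survive? The set of $t$-norms is finite and effective, and rational degrees and thresholds are part of the input (Corollary~\ref{cor:uniform}).}\label{tab}
\end{table}

Our main result, Theorem~\ref{thm:main}, settles the question for every finite set of $t$-norms, finite set of input degrees and threshold. Table~\ref{tab} shows some consequences. Throughout, queries are ground atoms and existential quantifiers are witnessed (Section~\ref{sec:prelim}). The contributions are as follows.
\begin{itemize}
\item We reduce arbitrary $t$-norms to finite-valued ones (Section~\ref{sec:finite}). As a result, decidability carries over for every class closed under \emph{refinement}, that is, under splitting predicates into copies. This includes the guarded and warded programs asked about in~\cite{source}.
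\item We prove a dichotomy for \fes (Section~\ref{sec:fes}). Entailment is decidable exactly when the $t$-norms, degrees and threshold are \emph{balanced}, an algebraic condition that always holds for a single $t$-norm. Otherwise it is undecidable for a fixed program whose only existential rule is classically redundant.
\item We prove a dichotomy for \fus and \bts (Section~\ref{sec:fus}). Entailment is decidable exactly when the $t$-norms never take degrees that reach the threshold to a degree below it. Otherwise it is undecidable for a fixed program that lies in both classes.
\end{itemize}
We give no complexity bounds. For the abstract classes none should be expected, since classical \fes already expresses all decidable queries that are closed under homomorphisms~\cite{capturing}.

Section~\ref{sec:finite} combines known ideas. Finite quotients are obtained from well-quasi-orders by Ehrenfeucht, Haussler and Rozenberg~\cite{ehr} and by Blok and van Alten~\cite{blok}. Making such a finiteness argument effective through a decision oracle goes back to Valk and Jantzen~\cite{valk}. Finitely many degrees are encoded by copies of predicates in~\cite{finitecq,straccia}. In the lower bounds we force classical termination by adding rules that satisfy all existential demands, a device also used in~\cite{capturing}. To our knowledge, the transfer theorem and the two dichotomies are new.

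\section{Datalog$^\exists$ over $t$-norms}\label{sec:prelim}

In this section we fix the language, recall the classical results we need, and state the main theorem.

\paragraph{Truth algebras.}
A \emph{truth algebra} $V$ is a linear order with least element $0$ and greatest element $1\neq0$, together with finitely many (at least one) binary operations. Each operation is commutative, associative and monotone, and has identity $1$. It follows that $u\otimes w\le\min\{u,w\}$. A \emph{$t$-norm} is such an operation on $[0,1]$. Examples are the minimum, the product, and the {\L}ukasiewicz $t$-norm $\max\{0,u+w-1\}$. We write $u^{\otimes n}$ for $u\otimes\dots\otimes u$ with $n\ge1$ factors, and call $u$ \emph{idempotent} for $\otimes$ if $u\otimes u=u$.

\paragraph{Programs and datasets.}
A \emph{program} $\Pi$ is a finite set of constant-free rules $r$ of the form
\[
R_1(\mathbf x_1)\otimes_r\dots\otimes_r R_\ell(\mathbf x_\ell)\to\exists\mathbf z\,S(\mathbf x,\mathbf z),
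\]
where $\ell\ge1$, $\otimes_r$ names an operation, and the variables $\mathbf x$ occur in the body. Replacing each $\otimes_r$ by conjunction gives a classical rule set $\Pi^\crisp$. We say that $\Pi$ belongs to a class of rule sets if $\Pi^\crisp$ does. A \emph{dataset} $D$ assigns degrees in $V$ to finitely many atoms over constants.

\paragraph{Semantics.}
An \emph{interpretation} $J$ assigns a degree to every ground atom over a countable domain containing the constants. It is a \emph{model} of $\Pi$ and $D$ if $J(A)\ge D(A)$ wherever $D$ is defined and, for each rule and each grounding $\rho$ of its body, some tuple $\mathbf b$ satisfies
\[
J(S(\rho(\mathbf x),\mathbf b))\ \ge\ J(R_1(\rho(\mathbf x_1)))\otimes_r\dots\otimes_r J(R_\ell(\rho(\mathbf x_\ell))).
\]
This is the semantics of~\cite{source} with their parameter $K$ equal to $1$, except that we ask for a witness $\mathbf b$, as in~\cite{hajek}, where they take a supremum. For left-continuous $t$-norms the two give the same entailments (Proposition~\ref{prop:canon}). For other $t$-norms they can differ, and the fuzzy chase follows the witnessed one.\footnote{Let $u\otimes w=0$ for all $u,w<1$, let $A$ have degree $1$, and take the rules $A\to\exists z\,R(z)$ and $R(z)\otimes R(z)\to G$. The chase gives $G$ degree $1$. With suprema, the degrees of $R$ may approach $1$ from below while $G$ has degree $0$.}

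\paragraph{Classical rule sets.}
A \emph{universal model} of a rule set and a database is a model that maps into every model by a homomorphism fixing the constants. For constant-free rules, any homomorphism from the database into a model of the rules extends to the universal model. A rule set is in \fes if every database has a finite universal model, and in \bts if every database has a universal model of finite treewidth. It is in \fus if every conjunctive query $q$ has a \emph{rewriting}: a union of conjunctive queries that holds in a database exactly when the database and the rules entail $q$. We use the following results.
\begin{itemize}
\item[(C1)] Entailment is decidable for each of \fes, \fus and \bts~\cite{baget,feller}.
\item[(C2)] If a finite universal model exists, the core chase computes one~\cite{dnr}.
\item[(C3)] Rewritings exist and are computable for \emph{linear} rules (one body atom, constants allowed), and for rule sets in which no head predicate occurs in a body~\cite{baget}.
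\item[(C4)] Suppose that for each conjunctive query there is a number $k$ such that, on every database, the query is entailed only if it holds after $k$ breadth-first chase rounds. Then the rule set is in \fus. Linear rules have this property~\cite{cgl}.
\end{itemize}
A \emph{refinement} of a rule set splits each predicate into finitely many copies and replaces each rule by finitely many variants. In a variant, each body atom and the head use some copy of their predicate.

\paragraph{Reasoning.}
The problem \Ent asks, for a program $\Pi$ over $t$-norms, a dataset $D$, an atom $G$ over constants and a threshold $c$, whether $J(G)\ge c$ in all models $J$. It is \emph{decidable for a class} if some algorithm answers correctly whenever $\Pi$ is in the class.

A \emph{setting} $(T,\Delta,c)$ consists of a finite nonempty set $T$ of $t$-norms, a finite set $\Delta\subseteq(0,1]$ containing $1$, and a threshold $c\in(0,1]$. In a fixed setting, programs use $t$-norms from $T$ and datasets use degrees from $\Delta$, so no computability assumption is needed. \emph{Terms} are built from constants in $\Delta$, and possibly variables, with the operations in $T$. We write $\val(t)$ for the value of a closed term, and $\gen$ for the set of all these values.

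\begin{definition}\label{def:settings}
A setting is \emph{flat} if $\{a\in\gen\mid a\ge c\}$ is closed under every $t$-norm in $T$. It is \emph{balanced} if, for all $a\in\gen$, all $\otimes,\odot\in T$ and all terms $t(X,Y)$ in which $Y$ occurs,
\[
t(a,a^{\otimes n})\ge c\text{ for all }n\quad\text{implies}\quad t(a^{\odot n},a^{\odot n})\ge c\text{ for all }n.
\]
\end{definition}

Informally, balance says that a degree which can be reused without limit in one place, with one $t$-norm, can be reused without limit everywhere, with any $t$-norm. Every flat setting is balanced.

\begin{theorem}\label{thm:main}
In every setting, \Ent is
\begin{enumerate}
\item decidable for each class that is closed under refinement and has decidable classical entailment;
\item decidable for \fes if and only if the setting is balanced;
\item decidable for \fus if and only if the setting is flat, and likewise for \bts.
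\end{enumerate}
In each negative case it is undecidable for one fixed program.
\end{theorem}

The three parts are proved in Sections~\ref{sec:finite}, \ref{sec:fes} and~\ref{sec:fus}, respectively.

\section{From $t$-Norms to Finite Algebras}\label{sec:finite}

We first describe entailment by derivations. We then show that only finitely many degrees need to be told apart.

\subsection{Derivations}

Introduce a function symbol $f_{r,z}$ for each rule $r$ and existential variable $z$, and replace $z$ in the head by $f_{r,z}(\mathbf x)$. A \emph{derivation} of a ground atom $A$ is a finite tree of atoms with root $A$. Its leaves are atoms of $D$, and each inner node together with its children is a ground instance of a rule. The \emph{value} of a leaf is its degree in $D$. The value of an inner node is the $\otimes_r$-product of the values of its children. So a derivation determines a closed term, whose value is that of the root, and no node has a smaller value than the root.

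For terms $s,t$, write $s\sqsubseteq t$ if $s$ results from $t$ by repeatedly replacing a subterm $t_1\otimes t_2$ with $t_1$ or $t_2$. In every truth algebra, and for all values of the variables,
\begin{equation}\label{eq:embed}
s\sqsubseteq t\quad\text{implies}\quad\val(t)\le\val(s).
\end{equation}
By the theorems of Higman and Kruskal~\cite{higman,kruskal}, every infinite sequence of terms over finitely many symbols contains $t_i\sqsubseteq t_j$ with $i<j$. Hence the values of closed terms over finitely many constants contain no infinite strictly increasing sequence.

The next lemma replays a derivation in an interpretation that need not be a model.

\begin{lemma}\label{lem:replay}
Let $\delta$ be a derivation of an atom $G$ over constants, and let $J$ be an interpretation such that:
\begin{itemize}
\item[(i)] $J(A)\ge v$ for each leaf $A$ of value $v$;
\item[(ii)] for each inner node with rule $r$, value $v$ and children of values $v_1,\dots,v_\ell$, and for each grounding $\rho$ with $J(R_j(\rho(\mathbf x_j)))\ge v_j$ for all $j$, some $\mathbf b$ satisfies $J(S(\rho(\mathbf x),\mathbf b))\ge v$.
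\end{itemize}
Then $J(G)$ is at least the value of $\delta$.
\end{lemma}
\begin{proof}
Let $W$ consist of $0$ and the finitely many values in $\delta$. For each rule $r$ and tuple $\mathbf a$, choose $\mathbf b$ that maximises $\max\{v\in W\mid J(S(\mathbf a,\mathbf b))\ge v\}$. Use these choices to interpret the symbols $f_{r,z}$ in the domain of $J$, and let $h$ evaluate ground terms. We claim that $J(h(A))\ge v$ for each node $A$ of value $v$. For leaves this is~(i). For an inner node, the induction hypothesis and~(ii) give some witness of degree at least $v$. As $v\in W$, the chosen witness also has degree at least $v$. Finally, $h(G)=G$.
\end{proof}

\begin{proposition}\label{prop:canon}
In every truth algebra, each derivable atom has a derivation of maximal value. Assigning this value to it, and $0$ to all other atoms, gives a model, called \emph{canonical}. An atom $G$ over constants has degree at least $c>0$ in all models if and only if it has a derivation of value at least $c$. For left-continuous $t$-norms, this equivalence also holds with suprema in place of witnesses.
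\end{proposition}
\begin{proof}
Maxima exist because values admit no infinite strictly increasing sequence. Applying a rule to optimal derivations of its body atoms yields the witness required of a model. Every model satisfies the hypotheses of Lemma~\ref{lem:replay}, and the equivalence follows.

The canonical model is also a model under suprema. Conversely, let $J$ be any model under suprema, and interpret the symbols $f_{r,z}$ by tuples that come within $\varepsilon$ of the supremum. By induction, $J(G)$ is at least the value of a given derivation when $\varepsilon$ is subtracted, stopping at $0$, after each rule application. By left-continuity this tends to the true value as $\varepsilon\to0$.
\end{proof}

\subsection{Finite Quotients}

Fix a setting. A \emph{context} $C$ is a term with one variable, which occurs once. For $a,b\in\gen\cup\{0\}$, let $a\equiv b$ if $C[a]\ge c\Leftrightarrow C[b]\ge c$ for all contexts $C$. We write $[a]$ for the class of $a$.

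\begin{lemma}\label{lem:quot}
The classes of $\equiv$ form a finite truth algebra, the \emph{quotient} of the setting. The map $a\mapsto[a]$ preserves the operations, and $[a]\ne0$ if and only if $a\ge c$.
\end{lemma}
\begin{proof}
Contexts are closed under composition, so $\equiv$ is a congruence. They are monotone, so the classes are intervals and inherit the order. If $a<c$, then $C[a]\le a<c$ for all $C$, and $a\equiv0$. If $a\ge c$, the trivial context separates $a$ from $0$.

Suppose there are infinitely many classes. Their representatives contain an infinite strictly monotone sequence, which must be decreasing: $a_1>a_2>\cdots$. Choose contexts with $C_i[a_i]\ge c>C_i[a_{i+1}]$, and then $i<j$ with $C_i\sqsubseteq C_j$. By~\eqref{eq:embed},
\[
c\le C_j[a_j]\le C_i[a_j]\le C_i[a_{i+1}]<c,
\]
a contradiction.
\end{proof}

The problem \Pos asks, for a finite truth algebra $V$, a program, a dataset over $V$ and an atom $G$ over constants, whether $G$ has a derivation of nonzero value. By Proposition~\ref{prop:canon} and Lemma~\ref{lem:quot}, \Ent in a fixed setting is \Pos in its quotient.

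\Pos has a classical translation. Take a copy $R^v$ of each predicate for each $v\in V\setminus\{0\}$. A \emph{graded copy} of a rule $r$ is a classical rule
\[
R_1^{v_1}(\mathbf x_1)\wedge\dots\wedge R_\ell^{v_\ell}(\mathbf x_\ell)\to\exists\mathbf z\,S^v(\mathbf x,\mathbf z),\qquad v=v_1\otimes_r\dots\otimes_r v_\ell\ne0.
\]
Let $\Pi^V$ consist of the graded copies in which equal body atoms get equal grades. It is a refinement of $\Pi^\crisp$. Let $D^V=\{A^{D(A)}\mid D(A)\ne0\}$.

\begin{lemma}\label{lem:translate}
$G$ has a derivation of nonzero value if and only if $\Pi^V$ and $D^V$ entail $G^v$ for some $v\ne0$.
\end{lemma}
\begin{proof}
Let $M$ be the chase of $\Pi^V$ and $D^V$. Then $J(A)=\max(\{0\}\cup\{v\mid A^v\in M\})$ is a model of $\Pi$ and $D$. If $G$ has a derivation of nonzero value, then $J(G)\ne0$, so some $G^v$ is in $M$. Conversely, for the canonical model $J$, the set $\{A^v\mid0\ne v\le J(A)\}$ is a model of $\Pi^V$ and $D^V$. So if $G^v$ is entailed, then $J(G)\ge v$.
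\end{proof}

Part~1 of Theorem~\ref{thm:main} follows, since the quotient is a fixed finite object. When the degrees are part of the input, the quotient is not known in advance. The next theorem shows that it need not be. A \emph{comparison oracle} for a setting tells whether a given closed term has value at least $c$.

\begin{theorem}\label{thm:transfer}
Let $\mathcal C$ be a class of rule sets, and $\mathcal K$ a decidable family of finite truth algebras that is closed under isomorphism. If \Pos is decidable for $\mathcal C$ and algebras in $\mathcal K$, then a single algorithm with a comparison oracle decides \Ent for $\mathcal C$ in all settings whose quotient is in $\mathcal K$. If $\mathcal K$ contains all finite truth algebras, the converse also holds.
\end{theorem}
\begin{proof}
Run two searches in parallel. The first enumerates derivations of $G$ and accepts when one has value at least $c$. The second enumerates algebras $V\in\mathcal K$ with operations indexed by $T$, together with maps $\eta:\Delta\to V$. It rejects if
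\begin{itemize}
\item[(a)] every closed term of height at most $|V|$ that evaluates to $0$ in $V$ under $\eta$ has real value below $c$, and
\item[(b)] $G$ has no derivation of nonzero value in $V$ from $\eta\circ D$.
\end{itemize}
Both conditions are decidable.

Suppose they hold, and let $t$ be the term of a derivation of $G$. By~(b), it evaluates to $0$ in $V$. While two nested subterms have the same value in $V$, replace the outer one by the inner one. This ends with a term $s\sqsubseteq t$ of height at most $|V|$ that still evaluates to $0$. By~\eqref{eq:embed} and~(a), $\val(t)\le\val(s)<c$. So rejection is correct by Proposition~\ref{prop:canon}. If $G$ is not entailed, the quotient with $\eta(d)=[d]$ satisfies (a) and~(b). Hence one of the searches stops.

For the converse, identify a finite algebra $V$ with $\{0,\frac1m,\dots,1\}$, and let $\lfloor u\rfloor$ round $u\in[0,1]$ down to this set. Extend each operation by $u\otimes w=\lfloor u\rfloor\otimes\lfloor w\rfloor$ for $u,w<1$, keeping $1$ as identity. The extensions are $t$-norms. \Pos in $V$ is \Ent with $\Delta=V\setminus\{0\}$ and $c=\frac1m$, and the oracle can be simulated from the tables of $V$.
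\end{proof}

\begin{corollary}\label{cor:concrete}
A single algorithm with a comparison oracle decides \Ent in all settings for any given class that is closed under refinement and has decidable classical entailment. This applies to guarded and weakly guarded~\cite{cgk}, frontier-guarded and weakly frontier-guarded~\cite{baget}, warded~\cite{warded}, and sticky and weakly sticky~\cite{cgp} programs.
\end{corollary}
\begin{proof}
The first claim combines Lemma~\ref{lem:translate} and Theorem~\ref{thm:transfer}. The listed classes have decidable classical entailment. Each restricts where certain variables may occur, where these variables are determined by the affected positions, the positions of infinite rank, or the sticky marking. Forgetting the copies maps each of these in a refinement into its counterpart in the original rule set. So guards, wards and admissible joins remain so in the refinement.
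\end{proof}

\section{Programs with Finite Classical Models}\label{sec:fes}

The class \fes is not closed under refinement, as deleting Rule~\eqref{r3} from the introductory example shows. We now prove Part~2 of Theorem~\ref{thm:main}.

\subsection{Balanced Settings}

The idea is to split a derivation at a suitable idempotent degree. Above it, the $t$-norms can be treated as the minimum, and finite classical models are available. Below it, all recursion is linear.

Let $V$ be a finite truth algebra whose operations all have the same idempotents. Write $v^*$ for the greatest idempotent not exceeding $v$. The powers of $v$ decrease to an idempotent and never fall below $v^*$. So, for every operation $\otimes$,
\begin{equation}\label{eq:idem}
v^{\otimes n}=v^*\ \text{ for } n\ge|V|,\qquad e\otimes w=e\ \text{ if $e$ is idempotent and } e\le w.
\end{equation}
The second equation holds because $e=e\otimes e\le e\otimes w\le e$.

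\begin{definition}
A finite truth algebra $V$ is \emph{balanced} if its operations have the same idempotents, and $t(v,v^*)\ne0$ implies $t(v^*,v^*)\ne0$ for all $v\in V$ and all terms $t(X,Y)$ with constants from $V$ in which $Y$ occurs.
\end{definition}

This property is decidable, because the finitely many functions $V^2\to V$ defined by terms with and without $Y$ can be computed by saturation.

\begin{lemma}\label{lem:balquot}
The quotient of a balanced setting is balanced.
\end{lemma}
\begin{proof}
Let $[a]\ne0$ be idempotent for $\otimes$, and let $C$ be a context with $C[a]\ge c$. Then $C[a^{\otimes n}]\ge c$ for all $n$. Balance for the term $C[Y]$ gives $C[a\odot a]\ge c$ for each $\odot\in T$. Hence $a\odot a\equiv a$, and the operations have the same idempotents.

Now let $t(v,v^*)\ne0$. Then $v$ and the constants of $t$ are nonzero. Write $v=[a]$, and replace the constants by closed terms that represent them. Since $v^{\otimes n}\ge v^*$, we have $t(a,a^{\otimes n})\ge c$ for all $n$. So $t(a^{\otimes n},a^{\otimes n})\ge c$ for all $n$, and $n=|V|$ gives $t(v^*,v^*)\ne0$.
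\end{proof}

Let $V$ be balanced and let $e\ne0$ be idempotent. The dataset $D_e$ is obtained from $D$ by lowering each degree $v\ge e$ to $v^*$. In a derivation evaluated over $D_e$, call a node \emph{high} if its value is at least $e$, and \emph{low} otherwise. By~\eqref{eq:idem}, a node is high exactly when all leaves below it are high. Its value is then the least of their values, and so is idempotent. A node \emph{stalls} if it has at least two low children and its value equals the value of one of its children.

\begin{lemma}\label{lem:round}
Let $V$ be balanced, and let $\delta$ be a derivation of nonzero value over $D$. There is an idempotent $e\ne0$ such that, over $D_e$, the derivation $\delta$ has nonzero value and no node stalls.
\end{lemma}
\begin{proof}
Let $e$ be the least nonzero idempotent such that $\delta$ has nonzero value over $D_e$. It exists because $D_1=D$. Suppose a node stalls. Let $\otimes$ be its operation and $u\ne0$ its value. One of its children has value $u$, and a different child has a value $w<e$. Thus $u=u\otimes w\otimes z$, where $z$ is the product of the remaining children, or $1$ if there are none.

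It follows that $u\otimes w=u$. Iterating gives $u\otimes e'=u$ for $e'=w^*$, so $0\ne e'<e$. Take the term of $\delta$ over $D_e$, and replace the subterm $\sigma$ of the child of value $w$ by $\sigma\otimes e'$. The stalling node now has value $u\otimes e'\otimes w\otimes z=u$. So the new term $\theta$ still has nonzero value.

Let $v\ge e'$ be the degree of a leaf of $\delta$. Form $t(X,Y)$ from $\theta$ by putting $X$ at the leaves of $\delta$ of degree $v$, and $e'\otimes Y$ in place of the inserted constant $e'$. Since $v^*\ge e'$, we have $e'\otimes v^*=e'$. Thus $t(v,v^*)$ is the value of $\theta$, and balance gives $t(v^*,v^*)\ne0$. In other words, we can lower these leaves to $v^*$ and keep both the inserted constant and a nonzero value. Do this in turn for every leaf degree $v\ge e'$, and then delete the inserted constant, which cannot decrease the value. The result is the term of $\delta$ over $D_{e'}$, and it has nonzero value. This contradicts the choice of $e$.
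\end{proof}

\begin{theorem}\label{thm:fespos}
\Pos is decidable for programs in \fes and balanced finite truth algebras.
\end{theorem}
\begin{proof}
For each nonzero idempotent $e$ we construct a classical rule set $\Sigma_e$ and a database $B_e$. The algorithm accepts if $\Sigma_e$ and $B_e$ entail $G^v$ for some $e$ and some $v\neq0$.

\emph{Construction.} The \emph{high grades} are the idempotents $e_1>\dots>e_k=e$ that are at least $e$. The \emph{low grades} are all $v$ with $0<v<e$. Let $U_0=\emptyset$. Using~(C2), compute a finite universal model $U_i$ of $\Pi^\crisp$ and the database
\[
U_{i-1}\cup\{A\mid D_e(A)=e_i\}.
\]
The new elements of $U_i$ are chosen fresh, and are afterwards treated as constants. Thus $U_1\subseteq\dots\subseteq U_k$. The database $B_e$ contains $A^{e_i}$ for all $A\in U_i$, and $A^{D(A)}$ whenever $D(A)$ is a low grade. The set $\Sigma_e$ contains the following rules, all of whose grades are high or low:
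\begin{itemize}
\item[(a)] $R^v(\mathbf x)\to R^w(\mathbf x)$, where $w$ is low and $v>w$;
\item[(b)] the graded copies of rules of $\Pi$ whose head grade is low and smaller than all body grades;
\item[(c)] the graded copies with exactly one low body atom, whose grade equals the head grade.
\end{itemize}

\emph{The test is decidable.} No high predicate occurs in a head. So we can match the high atoms of each rule~(c) against $B_e$ in all possible ways and then delete them. This leaves finitely many linear rules with constants. Arrange the rules into stages by going through the low grades $v$ in decreasing order. For each $v$, take first the rules (a) and~(b) with head grade $v$, and then the linear rules of grade $v$. No stage produces atoms for the bodies of an earlier stage, so chasing the stages in order gives the full chase. Each stage is covered by~(C3). Rewriting $G^v$ through the stages in reverse order gives a query that we evaluate on $B_e$.

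\emph{Soundness.} Let $J$ be the canonical model of $\Pi$ and $D$. As $e_i$ is idempotent for all operations, $J_i=\{A\mid J(A)\ge e_i\}$ is a classical model of $\Pi^\crisp$. It contains $J_{i-1}$ and all $A$ with $D_e(A)=e_i$. By induction on $i$, universality gives a map $h$ that fixes the original constants and sends each $U_i$ into $J_i$. The set $\{A^v\mid0\ne v\le J(A)\}$ therefore contains $h(B_e)$, and it satisfies the rules (a)--(c). So if $G^v$ is entailed, then $J(G)\ge v$, and $G$ has a derivation of nonzero value.

\emph{Completeness.} Let $\delta$ be a derivation of $G$ of nonzero value. Take $e$ from Lemma~\ref{lem:round} and evaluate $\delta$ over $D_e$. Let $M$ be the chase of $\Sigma_e$ and $B_e$, and put $J(A)=\max(\{0\}\cup\{v\mid A^v\in M\})$. We have $J(A)\ge e_i$ exactly when $A\in U_i$. By the rules~(a), for low $v$ we have $J(A)\ge v$ exactly when $A^v\in M$.

We check the hypotheses of Lemma~\ref{lem:replay}. Condition~(i) holds by the definition of $B_e$. At a high node of value $e_i$, all children have value at least $e_i$, and (ii) holds because $U_i$ is a model of $\Pi^\crisp$. A low node has at least one low child and does not stall. So either its value is smaller than that of every child, or it has exactly one low child and has the same value. The corresponding graded copy is thus of type (b) or~(c), which gives~(ii). Hence $J(G)\ne0$, and the algorithm accepts.
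\end{proof}

With Lemma~\ref{lem:balquot}, this proves the positive half of Part~2 of Theorem~\ref{thm:main}.

\subsection{Unbalanced Settings}

For the lower bounds, fix a two-counter machine $\mathcal M$ with initial state $q_0$ and halting state $q_h$, for which it is undecidable whether it halts when started with counters $(n,0)$~\cite{minsky}. We may assume that it empties both counters before entering $q_h$. An instruction in state $q$ either increments a counter and goes to $q'$, or tests a counter. A test goes to $q'$ if the counter is zero, and otherwise decrements it and goes to $q''$.

We also need atoms with prescribed degrees in $\gen$. For a closed term $\alpha$, take a nullary predicate $K_\beta$ for each subterm $\beta$. Add the rule $K_{\beta_1}\circ K_{\beta_2}\to K_\beta$ whenever $\beta=\beta_1\circ\beta_2$, and give $K_d$ the degree $d$ for each $d\in\Delta$. The only derivation of $K_\alpha$ then has value $\val(\alpha)$. These rules and facts are included below wherever such a predicate is used.

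\begin{theorem}\label{thm:feshard}
In every unbalanced setting, \Ent is undecidable for a fixed program $\Pi$ with a single existential rule. In $\Pi^\crisp$ that rule follows from one of the other rules, so $\Pi$ is in \fes.
\end{theorem}
\begin{proof}
Choose $a=\val(\alpha)$, $t$-norms $\otimes,\odot$, a term $t(X,Y)$ containing $Y$, and $s=a^{\odot m}$ such that
\[
t(a,a^{\otimes k})\ge c\text{ for all }k,\qquad t(s,s)<c.
\]
The first group of rules builds a path, as in the introduction. The body of Rule~\eqref{eq:sink} has $m$ atoms.
\begin{align}
\p{Start}(x,w)\otimes K_\alpha&\to\p{Class}(x,w),\notag\\
\p{Class}(x,w)&\to\exists z\,\p{Parent}(x,w,z),\label{eq:ex}\\
\p{Class}(x,w)\odot\dots\odot\p{Class}(x,w)&\to\p{Parent}(x,w,w),\label{eq:sink}\\
\p{Parent}(x,w,z)&\to\p{Class}(z,w),\notag\\
\p{Parent}(x,w,z)&\to\p{Next}(x,z),\notag\\
\p{Next}(x,y)&\to\p{Less}(x,y),\notag\\
\p{Less}(x,y)\otimes\p{Next}(y,z)&\to\p{Less}(x,z).\notag
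\end{align}
The second group runs $\mathcal M$ with three pointers that only move forward. In $C_q(u,x,y)$, the counters are the distances from $u$ to $x$ and from $u$ to $y$. An increment of the first counter gives the first rule below, and a test gives the other two. The second counter is treated symmetrically.
\begin{align*}
C_q(u,x,y)\otimes\p{Next}(x,x')&\to C_{q'}(u,x',y),\\
C_q(u,u,y)&\to C_{q'}(u,u,y),\\
C_q(u,x,y)\otimes\p{Less}(u,x)\otimes\p{Next}(u,u')\otimes\p{Next}(y,y')&\to C_{q''}(u',x,y').
\end{align*}
The third group evaluates $t$. For a subterm $\beta$ of $t$, let $P_\beta$ be a unary predicate if $\beta$ contains a variable, and let $P_\beta(x)$ stand for $K_\beta$ otherwise. We add
\[
\p{Class}(x,w)\to P_X(x),\qquad C_{q_h}(x,x,x)\to P_Y(x),\qquad P_t(x)\to\p{Goal},
\]
and $P_{\beta_1}(x)\circ P_{\beta_2}(x)\to P_\beta(x)$ for each subterm $\beta=\beta_1\circ\beta_2$ that contains a variable.

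Classically, \eqref{eq:ex} follows from~\eqref{eq:sink}. So the least model of the remaining Datalog rules is a finite universal model on every database.

For input $n$, the dataset gives degree $1$ to $\p{Start}(o_n,\p{sink})$, to $C_{q_0}(o_0,o_n,o_0)$, and to $\p{Next}(o_i,o_{i+1})$ for $i<n$. For $i\ge n$, put $o_{i+1}=f(o_i,\p{sink})$, where $f$ is the function symbol of~\eqref{eq:ex}. Call the elements $o_i$ \emph{regular} and all others \emph{irregular}.

Suppose $\mathcal M$ halts. The atoms $\p{Class}(o_i,\p{sink})$ and $\p{Next}(o_i,o_{i+1})$ with $i\ge n$ have derivations of value $a$. Following the run gives a derivation of some $C_{q_h}(o_i,o_i,o_i)$. Its value is a $\otimes$-product of $1$s and $a$s, so it is at least $a^{\otimes k}$ for some $k$. Also $i\ge n$, since the second pointer starts at $o_n$. Hence $\p{Goal}$ has a derivation of value at least $t(a,a^{\otimes k})\ge c$.

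Suppose $\mathcal M$ does not halt. The second argument of $\p{Start}$, $\p{Class}$ and $\p{Parent}$ is always $\p{sink}$, and we disregard it. We make two observations.

First, every derivation of an atom with an irregular argument has value at most $s$. Derivations of $\p{Class}$ atoms have value at most $a$, so those ending in~\eqref{eq:sink} have value at most $s$. No atom $\p{Class}(o_i,\p{sink})$ with $i<n$ is derivable, so~\eqref{eq:ex} creates an irregular element only from an irregular one. All other rules copy their arguments from the body. The observation follows by induction.

Second, a pointer cannot return from an irregular element to a regular one. Indeed, if $\p{Next}(u,o_j)$ is derivable then $u=o_{j-1}$, and if $\p{Less}(u,o_j)$ is derivable then $u=o_i$ with $i<j$. So when a rule of the second group has only regular arguments in its head, the same holds for its body, and it performs a correct step. By induction, $C_q(o_i,o_j,o_k)$ is derivable only if $\mathcal M$ reaches state $q$ with counters $(j-i,k-i)$.

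Now consider a derivation of $\p{Goal}$ from $P_t(u)$. Since $Y$ occurs in $t$, it contains $C_{q_h}(u,u,u)$. By the second observation, $u$ is irregular. By the first, all derivations of $P_X(u)$ and $P_Y(u)$ have value at most $s$. So the value of the derivation is at most $t(s,s)<c$.
\end{proof}

This completes Part~2 of Theorem~\ref{thm:main}. A restricted chase that applies Datalog rules first never invents an element on this program. The lower bound cannot be extended to programs that terminate in \emph{every} order.

\begin{proposition}\label{prop:allorders}
\Ent is decidable in every setting for the programs $\Pi$ such that, on every database, every sequence of restricted chase steps of $\Pi^\crisp$ is finite.
\end{proposition}
\begin{proof}
We decide \Pos. Starting from $D$, go through the nonzero $v\in V$ in decreasing order. While some rule instance has a body of value $v$ and no witness of degree at least $v$, give its head the degree $v$, using fresh elements. These are classical restricted chase steps on the atoms of degree at least $v$, so there are finitely many. They create no body of value above $v$, so the final result is a model. It maps into every model without decreasing degrees, since each step can follow a witness there. Hence it gives $G$ the same degree as the canonical model.
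\end{proof}

\subsection{Recognising Balance}

Balance has a simple description in the cases most often used.

\begin{proposition}\label{prop:which}
If $|T|=1$, all settings over $T$ are balanced. If the $t$-norms in $T$ are continuous and have the same idempotents, the same holds. If they are continuous and their idempotents differ, some setting over $T$ with rational degrees and threshold is unbalanced.
\end{proposition}
\begin{proof}
With one $t$-norm, $t(X,Y)$ is the product of a constant, $i\ge0$ copies of $X$, and $j\ge1$ copies of $Y$. So $t(a^{\otimes n},a^{\otimes n})\ge t(a,a^{\otimes n(i+j)})$, which gives balance.

Let the $t$-norms be continuous with the same idempotents, and let $t(a,a^{\otimes n})\ge c$ for all $n$. By continuity, $e=\lim_n a^{\otimes n}$ is idempotent and $t(a,e)\ge c$. For a continuous $t$-norm with idempotent $e$, the product of $u$ and $e$ is $\min\{u,e\}$~\cite{kmp}. Hence $\pi(u)=\min\{u,e\}$ preserves every $t$-norm in $T$. As $Y$ occurs in $t$, we have $t(a,e)\le e$, and so $t(a,e)=\pi(t(a,e))$. Pushing $\pi$ down to the leaves turns $a$ into $e$ and does not raise the constants. Therefore $c\le t(e,e)\le t(a^{\odot n},a^{\odot n})$ for all $n$.

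Finally, let $e\otimes e=e>e\odot e$. Choose a rational $c$ strictly between $e\odot e$ and $e$. By continuity there is a rational $a\ge e$ with $a\odot a<c$. Since $a^{\otimes n}\ge e>c$ for all $n$, the term $Y$ shows that $(T,\{a,1\},c)$ is unbalanced.
\end{proof}

The product and the {\L}ukasiewicz $t$-norm have only the idempotents $0$ and $1$. For such $t$-norms, finite models are needed only for the facts that are certain.

\begin{corollary}\label{cor:uncertain}
Fix a setting in which $a^{\otimes n}\to0$ for all $a<1$ and $\otimes\in T$. Then \Ent is decidable for arbitrary programs on datasets that have no fact of degree $1$.
\end{corollary}
\begin{proof}
The premise in the definition of balance forces $a=1$, so the setting is balanced. If $a<1$, then $[a]$ is not a nonzero idempotent of the quotient, because the powers of $a$ fall below $c$. So in Theorem~\ref{thm:fespos} only $e=1$ occurs, and we can take $U_1=\emptyset$. The proof uses \fes nowhere else.
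\end{proof}

\section{Rewritable and Tree-Like Programs}\label{sec:fus}

For the other two classes there is no room between the trivial case and undecidability. The following is Part~3 of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:fus}
In a flat setting, \Ent is decidable for every class with decidable classical entailment, and so for \fus and \bts. In every other setting, it is undecidable for a fixed program that is in both \fus and \bts.
\end{theorem}
\begin{proof}
In a flat setting, a derivation has value at least $c$ exactly when all its leaves do. So it suffices to test classical entailment from the facts of degree at least $c$, and (C1) applies.

Otherwise there are $a,b\in\gen$ and $\otimes\in T$ with $c\le a\le b$ and $a\otimes b<c$. Thus $a\otimes a<c\le a$. Let $a=\val(\alpha)$. The program contains
\begin{gather*}
\p{Start}(x,y)\otimes K_\alpha\to C_{q_0}(x,y),\qquad C_{q_h}(x,y)\to\p{Goal},\\
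\p{Next}(x,y)\to\exists z\,\p{Next}(y,z).
\end{gather*}
It also contains the following \emph{machine rules} for an increment and a test of the first counter, and symmetric ones for the second:
\begin{align*}
C_q(x,y)\otimes\p{Next}(x,x')&\to C_{q'}(x',y),\\
C_q(x,y)\otimes\p{Zero}(x)&\to C_{q'}(x,y),\\
C_q(x,y)\otimes\p{Next}(x',x)&\to C_{q''}(x',y).
\end{align*}
Finally, for every state $q$, and every $R$ among $\p{Next}$ and the predicates $C_q$, it contains
\begin{gather*}
R(x,y)\to E(x),\qquad R(x,y)\to E(y),\\
C_q(x,y)\otimes C_q(x,y)\to B,\qquad B\otimes E(x)\otimes E(y)\to R(x,y).
\end{gather*}

For input $n$, give degree $1$ to $\p{Zero}(o_0)$, to $\p{Start}(o_n,o_0)$, and to $\p{Next}(o_i,o_{i+1})$ for $i\le n$. Every derivation of a $C_q$ atom contains $K_\alpha$, and so has value at most $a$. Hence every derivation containing $B$ has value at most $a\otimes a<c$.

Consider derivations without $B$. Give $o_i$ depth $i$, and give $f(u)$ the depth of $u$ plus one, where $f$ is the function symbol of the existential rule. Each $\p{Next}$ atom then leads from one depth to the next. So $C_q(u,u')$ has such a derivation only if $\mathcal M$ reaches $q$ with the depths of $u$ and $u'$ as counters. Conversely, there is an infinite $\p{Next}$-path from $o_0$ with derivations of value $1$. Along it, a halting run gives a derivation of $\p{Goal}$ of value $a$. Thus $\p{Goal}$ is entailed if and only if $\mathcal M$ halts.

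It remains to place $\Pi^\crisp$ in \fus and \bts. Take any database. The rules for the predicates $K_\beta$ and the rule for $\p{Start}$ do not depend on the others, and are exhausted after a fixed number $k_0$ of rounds. There are two cases.

Suppose that the result contains neither $B$ nor a $C_q$ atom. From then on only the linear rules with body $\p{Next}(x,y)$ can apply. The chase attaches paths to the database, so it has finite treewidth. By~(C4), the number of rounds needed for a query depends only on the query.

Suppose instead that it contains $B$ or a $C_q$ atom. Use only the Datalog rules. One more round gives $B$, and gives $E$ for all elements of $\p{Next}$ and $C_q$ atoms. A second round gives all $\p{Next}$ and $C_q$ atoms over the elements in $E$. A third gives $\p{Goal}$ if there is such an element. The resulting finite set satisfies all rules, including the existential one, because it contains $\p{Next}(y,y)$ for each $y$ in $E$. So it is a universal model, and $k_0+3$ rounds suffice for every query.

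Hence the program is in \bts, and it is in \fus by~(C4).
\end{proof}

We can now justify Table~\ref{tab}. Call $T$ \emph{effective} if one can decide whether a closed term over $T$ with rational constants has value at least a given rational. The minimum, the product and the {\L}ukasiewicz $t$-norm form an effective set.

\begin{corollary}\label{cor:uniform}
Let $T$ be a finite, nonempty and effective set of $t$-norms, and let rational degrees and a rational threshold be part of the input.
\begin{enumerate}
\item \Ent is decidable for each class that is closed under refinement and has decidable classical entailment.
\item It is decidable for \fes if $|T|=1$. If all $t$-norms in $T$ are continuous, it is decidable for \fes if and only if they have the same idempotents.
\item It is decidable for \fus if and only if $T=\{\min\}$, and likewise for \bts.
\end{enumerate}
\end{corollary}
\begin{proof}
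The threshold $0$ is trivial, and for other thresholds effectiveness provides the comparison oracle. Part~1 is Corollary~\ref{cor:concrete}. For the positive claims of Part~2, all quotients are balanced by Proposition~\ref{prop:which} and Lemma~\ref{lem:balquot}. So Theorem~\ref{thm:transfer} applies to the family of balanced algebras, by Theorem~\ref{thm:fespos}. The negative claim follows from Proposition~\ref{prop:which} and Theorem~\ref{thm:feshard}.

For Part~3, all settings over $\{\min\}$ are flat, and the reduction in Theorem~\ref{thm:fus} only compares each degree with $c$. Any other $t$-norm has some $u$ with $u\otimes u<u$. For a rational $a$ with $u\otimes u<a\le u$ we get $a\otimes a<a$, so $(T,\{a,1\},a)$ is not flat.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

\paragraph{Summary.}
For witnessed fact entailment, we have determined which of the three classical reasons for decidability survive in \tdat. Finite universal models suffice exactly in balanced settings, which include all settings with one $t$-norm. Rewritability and finite treewidth suffice exactly in flat settings. Classes that are decidable and closed under refinement remain decidable in all settings.

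\paragraph{Discussion.}
Proposition~\ref{prop:allorders} assumes termination on every database. The comparison of fuzzy and crisp chases in~\cite{source} assumes it only on the crisp version of the given dataset, which is not enough for the restricted chase. For example, take the rule $R(x,y)\to\exists z\,R(y,z)$, with $R(a,b)$ of degree $1$ and $R(b,b)$ of degree $\frac12$. The crisp dataset is already a model, while every fuzzy universal model is infinite.

Deciding thresholds is weaker than computing degrees. With the product and the {\L}ukasiewicz $t$-norm, every rational threshold is decidable for \fes. Yet the program of Theorem~\ref{thm:feshard} with $a=\frac12$, $t=Y$ and $s=a\odot a=0$, where $\otimes$ is the product and $\odot$ is the {\L}ukasiewicz $t$-norm, gives $\p{Goal}$ a nonzero degree exactly when $\mathcal M$ halts.

Finally, $K=1$ is the only value of the parameter in~\cite{source} for which decidability depends on the rules. For $K<1$ each rule application loses $1-K$, so only derivations of bounded height can reach a positive threshold.

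\paragraph{Future Work.}
Our results do not cover the supremum semantics for $t$-norms that are not left-continuous. Nor do they cover the unary operators of~\cite{source} in combination with existential rules, since these operators can invalidate~\eqref{eq:embed}. On the practical side, the algorithm of Theorem~\ref{thm:fespos} uses only a classical chase and query rewriting, so it could be built from existing reasoners.

\end{document}
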